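\documentclass[12pt]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage{enumitem}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\HH}{\mathbb{H}}

\begin{document}

\title{Detecting $p$-hacking beyond normal $t$-tests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Without $p$-hacking, the density of $p$-values from normal $t$-tests is known to be completely monotone. This property can fail for Wald tests. For Wald tests, F-tests, and Student $t$-tests, we find the largest interval $(0,c)$ on which it holds for every distribution of true effects. For Wald tests with more than two restrictions, $c$ is exactly $1/2$. For F-tests, $c$ is an explicit function of the degrees of freedom. Any literature that mixes these tests, with at least three residual degrees of freedom in each study, has a completely monotone $p$-curve up to $\Pr(\chi^2_3\le 1)\approx 0.1987$, and this constant is best possible. Tests for $p$-hacking based on derivatives of any order can therefore be used without knowing which of these tests produced each $p$-value. The proofs rest on a new result on the absolute monotonicity of beta quantile functions.

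\bigskip
\noindent\textbf{Keywords:} $p$-curve, complete monotonicity, Wald test, F-test, beta quantiles
\end{abstract}

\newpage

\section{Introduction}

Researchers who try several analyses and report the most favorable one engage in \emph{$p$-hacking}. This is hard to see in a single study, so evidence is often sought in the density of $p$-values across a literature, the \emph{$p$-curve} \citep{simonsohn2014,head2015}. The true effects behind the studies are unknown. A valid test for $p$-hacking must therefore rest on properties that the $p$-curve has whatever these effects are.

\citet{ekw2022}, henceforth EKW, established such properties. Their Theorem 1 shows that the $p$-curve is non-increasing and continuous for a broad class of tests.\footnote{\citet{hung1997} is an earlier study of the distribution of $p$-values under alternatives. \citet{ghosal2008} derive non-increasingness from monotone likelihood ratios.} Their Theorem 2 is much stronger, but is confined to $t$-statistics with normal distributions. It states that the $p$-curve is completely monotone, that is, has derivatives of alternating signs, on $(0,1/2]$ for one-sided tests and on $(0,1)$ for two-sided tests. EKW point out that this can fail for $\chi^2$ tests with more than two degrees of freedom. When they analyze data that mix different tests, they use only non-increasingness and continuity.

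Later work has gone further within the normal model. \citet{ekw2024} compare the power of the available tests. \citet{faridani2026} constructs a projection test that is consistent against every detectable departure from that model. These results do not supply higher-order shape restrictions for joint tests or for exact small-sample tests.

We determine exactly how far complete monotonicity extends for Wald tests, F-tests, and Student $t$-tests. The failure noted by EKW turns out to occur only at $p$-values above one half: the $p$-curve of \emph{every} Wald test is completely monotone on $(0,1/2]$. The same is true of Student $t$-tests with $\nu\ge2$ degrees of freedom, and of F-tests of $d$ restrictions with $\nu\ge\max\{d,2\}$ residual degrees of freedom. For the remaining F-tests the interval is shorter, and we give its endpoint. Theorem 2 of EKW is the case of one restriction and $\nu=\infty$.

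The main practical consequence concerns literatures that mix these tests in unknown proportions. If $\nu\ge3$ in every study, the $p$-curve is completely monotone on $(0,0.198]$. This interval contains the window $(0,0.15]$ used in the applications of EKW. Throughout, the null hypothesis is that there is neither $p$-hacking nor publication bias.

\section{Complete monotonicity for general tests}
\label{sec:general}

This section reduces complete monotonicity of the $p$-curve to a property of the critical values of the test.

\subsection{Setup}

We adopt the framework of EKW. A test rejects for large values of a statistic $X$. An increasing transformation of the statistic leaves the $p$-value unchanged, so we may choose a convenient scale for $X$. Its null distribution has CDF $F$, density $f$, and quantile function $Q=F^{-1}$. The $p$-value is $1-F(X)$, and the critical value at level $p$ is $cv(p)=Q(1-p)$. When the true effect is $h\in\mathcal H$, the statistic has density $f_h$. Effects vary across studies according to an unknown distribution $\Pi$ on $\mathcal H$.

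\begin{assumption}[Regularity]\label{ass:reg}
The densities $f$ and $f_h$ vanish outside an open interval $\mathcal X$, on which $f$ is positive and infinitely differentiable. The map $(x,h)\mapsto f_h(x)$ is measurable.
\end{assumption}

Let $\Lambda_h=f_h/f$ be the likelihood ratio. Without $p$-hacking, the $p$-curve is
\begin{equation}\label{eq:g}
g(p)=\int_{\mathcal H}\Lambda_h(cv(p))\,d\Pi(h),\qquad p\in(0,1).
\end{equation}

\begin{definition}[Absolute and complete monotonicity]
An infinitely differentiable function $\xi$ on an interval is absolutely monotone if $\xi^{(k)}\ge0$ for all $k\ge0$. It is completely monotone if $(-1)^k\xi^{(k)}\ge0$ for all $k\ge0$.
\end{definition}

\subsection{Properties of p-curves and critical values}

We use the following strengthening of the monotone likelihood ratio property.

\begin{assumption}[Likelihood ratios]\label{ass:lr}
(i) Each $\Lambda_h$ is absolutely monotone on $\mathcal X$. (ii) There are $h_n\in\mathcal H$, $\varepsilon_n>0$, and $x_0\in\mathbb R$ such that $(\Lambda_{h_n}(x)-1)/\varepsilon_n\to x-x_0$ for every $x\in\mathcal X$.
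\end{assumption}

Part (ii) says that $X$ is, up to location and scale, the score for small effects. The classical tests satisfy both assumptions once the usual statistic $T$ is put on this scale.

\begin{lemma}\label{lem:tests}
Let $\mathcal H=[0,\infty)$, where $h$ is the noncentrality parameter and $h=0$ gives the null distribution. Assumptions \ref{ass:reg}--\ref{ass:lr} hold for the following tests.
\begin{enumerate}[label=(\roman*)]\setlength\itemsep{0pt}
\item Wald test: $T\sim\chi^2_d(h)$ and $X=T/2$, with null distribution $\mathrm{Gamma}(d/2)$.
\item F-test: $T\sim\mathrm F_{d,\nu}(h)$ and $X=dT/(dT+\nu)$, with null distribution $\mathrm{Beta}(d/2,\nu/2)$.
\item One-sided Student $t$-test: $T\sim t_\nu(h)$ and $X=(1+T/\sqrt{\nu+T^2})/2$, with null distribution $\mathrm{Beta}(\nu/2,\nu/2)$.
\item One-sided normal $t$-test: $X=T\sim\mathcal N(h,1)$.
\end{enumerate}
\end{lemma}

Two-sided normal and Student $t$-tests are cases (i) and (ii) with $d=1$.

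\begin{theorem}[Reduction to critical values]\label{thm:general}
Under Assumptions \ref{ass:reg}--\ref{ass:lr}, $g$ is infinitely differentiable and non-increasing on $(0,1)$. For $c\in(0,1]$, $g$ is completely monotone on $(0,c)$ for every $\Pi$ if and only if $-cv'$ is completely monotone on $(0,c)$.
\end{theorem}

Because $g$ is smooth, complete monotonicity on $(0,c)$ extends to $(0,c]$ when $c<1$.

\section{The p-curve based on Wald, F-, and t-tests}
\label{sec:main}

We now turn to the tests in Lemma \ref{lem:tests}. We regard case (i) as case (ii) with $\nu=\infty$, and case (iv) as case (iii) with $\nu=\infty$. We allow any $\nu\in(0,\infty]$ and any $d\in\{1\}\cup[2,\infty)$, which covers all integer degrees of freedom. For Wald tests and F-tests, define
\begin{equation}\label{eq:pstar}
p^*:=\begin{cases}
1&\text{if } d\le2\le\nu,\\[2pt]
1/2&\text{if } 2<d\le\nu,\\[2pt]
\Pr\left(\mathrm F_{d,\nu}>\dfrac{\nu(d-2)}{d(\nu-2)}\right)&\text{if } 2<\nu<d,\\[8pt]
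0&\text{if } \nu<2\text{ or }\nu=2<d,
\end{cases}
\end{equation}
where $\mathrm F_{d,\nu}$ is a central F variable. For one-sided $t$-tests, set $p^*:=1/2$ if $\nu>2$, $p^*:=1$ if $\nu=2$, and $p^*:=0$ if $\nu<2$. The following theorem is our main result.

\begin{theorem}[Exact range of complete monotonicity]\label{thm:main}
Consider any of these tests.
\begin{enumerate}[label=(\roman*)]\setlength\itemsep{0pt}
\item For $c\in(0,1]$, the $p$-curve is completely monotone on $(0,c)$ for every $\Pi$ if and only if $c\le p^*$.
\item Suppose that $d>2$, or that the test is one-sided and $\nu>2$. Unless $\Pi$ is the point mass at zero, the $p$-curve is not completely monotone on $(0,c)$ for any $c>1/2$.
\end{enumerate}
\end{theorem}

For Wald tests with more than two restrictions, the maximal interval is thus $(0,1/2]$ for every $d$ and every $\Pi$ other than the point mass at zero. Part (ii) also shows that the interval obtained by EKW for one-sided normal tests cannot be enlarged. In the third case of \eqref{eq:pstar}, $p^*$ lies strictly between $0$ and $1/2$. For example, if $\nu=4<d$, then $p^*=1-2(1-2/d)^{d/2}$, which tends to $1-2/e\approx0.264$ as $d$ grows.

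In terms of Theorem \ref{thm:general}, the induction used by EKW succeeds because $Q'=1/f(Q)$ and the reciprocal of the normal density is absolutely monotone on $(0,\infty)$. Repeated differentiation then produces only non-negative terms. For a Wald test with $d>2$, $1/f(x)$ is proportional to $x^{1-d/2}e^x$. This function is not absolutely monotone on any half-line, and terms of both signs appear. The main step in proving Theorem \ref{thm:main} is the following result.

\begin{theorem}[Beta quantiles]\label{thm:beta}
Let $a,b>1$, and let $F$, $Q$, and $\mu=(a-1)/(a+b-2)$ be the CDF, quantile function, and mode of the $\mathrm{Beta}(a,b)$ distribution. If $a\le b$, then $Q$ is absolutely monotone on $[1/2,1)$. If $a>b$, then $F(\mu)>1/2$ and $Q$ is absolutely monotone on $[F(\mu),1)$.
\end{theorem}

We are not aware of an earlier proof for $a\ne b$.\footnote{\citet{askitis2017} studies higher-order properties of beta quantiles as functions of a shape parameter, whereas Theorem \ref{thm:beta} concerns the probability level. The ordering of mode and median, which the theorem contains, is classical; see \citet{vanzwet1979}.} We continue $\log Q'$ to the upper half-plane and write each of its derivatives as the sum of two integrals, one for each tail of the distribution. For derivatives of odd order these have opposite signs, and we show that the upper tail dominates. Three ideas are borrowed. Continuing an inverse function to the upper half-plane is the method of \citet{uchiyama2012} and \citet{pedersen2015} for the inverse of Euler's gamma function. Using the log-density as a coordinate follows the asymptotic inversion method of \citet{temme1992}. Our comparison of the two tails is a complex counterpart of the comparison of $Q'(u)$ with $Q'(1-u)$ in \citet{vanzwet1979}.

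Collections of $p$-values often do not record the test or its degrees of freedom. Suppose therefore that the test, its degrees of freedom, and $h$ have an arbitrary joint distribution across studies. We call the resulting mixture of the curves \eqref{eq:g} the \emph{pooled $p$-curve}, and count one-sided tests as having $d=1$.

\begin{theorem}[Pooled $p$-curves]\label{thm:pooled}
\text{ }
\begin{enumerate}[label=(\roman*)]\setlength\itemsep{0pt}
\item If $\nu\ge\max\{d,2\}$ in every study, the pooled $p$-curve is completely monotone on $(0,1/2]$.
\item If $\nu\ge3$ in every study, the pooled $p$-curve is completely monotone on $(0,\bar p\,]$, where $\bar p:=\Pr(\chi^2_3\le1)\approx0.1987$.
\end{enumerate}
Neither endpoint can be increased.
\end{theorem}

Part (ii) places no limit on the number of restrictions being tested.\footnote{It combines Theorem \ref{thm:main} with a lower bound on the probability that a beta variable exceeds its mode. \citet{arab2021} establish monotonicity properties of this probability. We prove the bound that we need directly.} Since $\Pi$ is arbitrary, the results also cover statistics that have one of the distributions in Lemma \ref{lem:tests} conditionally on the design. An example is the F-test in a normal linear model with random regressors.

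\section{Testing for p-hacking in mixed literatures}
\label{sec:tests}

Fix a window $(0,\alpha]$ covered by Theorem \ref{thm:pooled}, such as $\alpha=0.15$. Suppose that we observe $n$ independent draws from the distribution of reported $p$-values conditional on this window. Let $G_\alpha$ and $g_\alpha$ be the conditional CDF and density. The absence of $p$-hacking implies
\begin{equation}\label{eq:H0}
H_0:\ g_\alpha\text{ is completely monotone on }(0,\alpha).
\end{equation}

\subsection{Tests for complete monotonicity}

\noindent\textbf{Histogram-based tests.} Divide $(0,\alpha]$ into $J$ bins of equal width, with probabilities $\pi_1,\dots,\pi_J$. The $k$th forward difference $\Delta^k\pi_j$ is an integral of $g_\alpha^{(k)}$ against a non-negative weight. Hence \eqref{eq:H0} implies
\[
(-1)^k\Delta^k\pi_j\ge0,\qquad k=1,\dots,J-1,\quad j=1,\dots,J-k.
\]
EKW test these inequalities for normal $t$-tests with the procedure of \citet{coxshi2023}. Theorem \ref{thm:pooled} justifies the same inequalities for mixed literatures, where their results give only $k=1$. Their upper bounds on the $p$-curve are derived for normal statistics and should be omitted here.

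\medskip
\noindent\textbf{A test based on all orders.} Let $\mathcal G$ be the set of CDFs on $[0,\alpha]$ with a completely monotone density, and let $\hat G$ be the empirical CDF. Reject at level $\gamma$ if
\begin{equation}\label{eq:ks}
\inf_{G\in\mathcal G}\|\hat G-G\|_\infty>\sqrt{\log(2/\gamma)/(2n)}.
\end{equation}
The inequality $\Pr(\|\hat G-G_\alpha\|_\infty>t)\le2e^{-2nt^2}$ of \citet{massart1990} gives size at most $\gamma$ for every $n$. A continuous CDF $G$ on $[0,\alpha]$ belongs to $\mathcal G$ exactly when $1-G$ is completely monotone on $(0,\alpha)$. So $\mathcal G$ is closed under uniform limits, by fact (F1) in the appendix. By the Glivenko--Cantelli theorem, the test is consistent against every $G_\alpha\notin\mathcal G$.

\subsection{P-hacking that preserves non-increasingness and continuity}

The new restrictions detect behavior that the old ones cannot. Suppose that each researcher has a personal threshold $\Theta\in[0.01,0.1]$, independent of the study, with continuous survival function $S(p)=\Pr(\Theta\ge p)$. She reports her first $p$-value if it is at most $\Theta$. Otherwise she repeats the study on independent data and reports the second $p$-value. The reported $p$-curve is
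\[
g^{p}(p)=S(p)g(p)+\tilde g(p).
\]
Here $g$ is the pooled $p$-curve without $p$-hacking, and $\tilde g$ is the same mixture with each study weighted by its probability of being repeated.

The curve $g^p$ is continuous and non-increasing on $(0,1)$, so it satisfies both restrictions that EKW test in mixed literatures. Yet it violates \eqref{eq:H0} with $\alpha=0.15$ for \emph{every} literature covered by Theorem \ref{thm:pooled}. Indeed, $g>0$ and $\tilde g$ are completely monotone on $(0,\alpha)$, and hence real analytic there. If $g^p$ were completely monotone too, then $S=(g^p-\tilde g)/g$ would be real analytic. This is impossible, because $S=1$ below $0.01$ and $S=0$ above $0.1$. The test \eqref{eq:ks} therefore rejects with probability tending to one.

\section{Conclusion}

Complete monotonicity of the $p$-curve is not special to normal $t$-tests. We have found its exact range for Wald tests, F-tests, and Student $t$-tests. With at least three residual degrees of freedom, this range includes all conventional significance levels, even when different tests are pooled. The restriction is necessary for the absence of $p$-hacking but not sufficient, and we have not studied the finite-sample power of the resulting tests.

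\appendix

\section{Proofs}

We use three facts about absolute monotonicity on an open interval. The first two are due to Bernstein \citep[Chapter IV]{widder1941}. They transfer to complete monotonicity by the reflection $x\mapsto-x$.
\begin{enumerate}[label=(F\arabic*)]\setlength\itemsep{0pt}
\item A real-valued function is absolutely monotone if and only if all its equally spaced forward differences, including those of order zero, are non-negative. The property is thus preserved by mixtures and pointwise limits, provided that they are finite.
\item An absolutely monotone function on $(x_1,x_2)$ is real analytic. Its Taylor series at $x$ has radius of convergence at least $x_2-x$.
\item If $y'=\xi(y)$, and $\xi$ is absolutely monotone on an open interval containing the range of $y$, then $y'$ is absolutely monotone.
\end{enumerate}
For (F3), note that $y^{(k)}=\xi_k(y)$, where $\xi_1=\xi$ and $\xi_{k+1}=\xi\xi_k'$ are absolutely monotone by the product rule. This is the mechanism behind Lemma 2 of EKW.

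\subsection{Proof of Lemma \ref{lem:tests}}

Assumption \ref{ass:reg} is immediate from the densities below. Put $a=d/2$, $b=\nu/2$, and $(a)_j=\Gamma(a+j)/\Gamma(a)$.

\medskip\noindent\textit{Claims (i) and (ii):} The $\chi^2_d(h)$ distribution is a $\mathrm{Poisson}(h/2)$ mixture of the $\chi^2_{d+2j}$ distributions. So the distribution of $X$ is the same mixture of $\mathrm{Gamma}(a+j)$ or of $\mathrm{Beta}(a+j,b)$ distributions. This gives, respectively,
\[
\Lambda_h(x)=e^{-h/2}\sum_{j\ge0}\frac{(hx/2)^j}{j!\,(a)_j},
\qquad
\Lambda_h(x)=e^{-h/2}\sum_{j\ge0}\frac{(a+b)_j(hx/2)^j}{j!\,(a)_j}.
\]

\noindent\textit{Claim (iii):} Write $T=Y/\sqrt{V/\nu}$ with independent $Y\sim\mathcal N(h,1)$ and $V\sim\chi^2_\nu$. With $R=\sqrt{Y^2+V}$, we have $2X-1=Y/R$. When $h=0$, the density of $(R,Y/R)$ at $(r,s)$ is proportional to $r^\nu e^{-r^2/2}(1-s^2)^{\nu/2-1}$. Thus $X\sim\mathrm{Beta}(\nu/2,\nu/2)$ is independent of $R^2\sim\chi^2_{\nu+1}$. The likelihood ratio of $(Y,V)$ is $e^{hY-h^2/2}$. Taking its null expectation given $X$ yields
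\[
\Lambda_h(x)=e^{-h^2/2}\,E_0\big[e^{h(2x-1)R}\big].
\]

\noindent\textit{Claim (iv):} Here $\Lambda_h(x)=e^{hx-h^2/2}$.

\medskip
All four functions are absolutely monotone in $x$. In each case $\Lambda_h(x)=1+c_0h(x-x_0)+O(h^2)$ as $h\downarrow0$, for constants $c_0>0$ and $x_0$. This gives Assumption \ref{ass:lr}. \qed

\subsection{Proof of Theorem \ref{thm:general}}

Since $\Lambda_h$ is non-decreasing and $\int\Lambda_hf=1$, we have $\Lambda_h(x)\le1/(1-F(x))$. Hence $\Lambda:=\int\Lambda_h\,d\Pi(h)$ is finite, and absolutely monotone by (F1). The identity $g(1-u)=\Lambda(Q(u))$ shows that $g$ is smooth and non-increasing.

The function $-cv'$ is completely monotone on $(0,c)$ exactly when $Q'$ is absolutely monotone on $(1-c,1)$. In that case the chain and product rules show that $\Lambda\circ Q$ is absolutely monotone on $(1-c,1)$, as required.

For the converse, take $\Pi$ to be the point mass at $h_n$. The forward differences of order $k\ge1$ of $(\Lambda_{h_n}\circ Q-1)/\varepsilon_n$ are then non-negative on $(1-c,1)$. So are those of the limit $Q-x_0$. As $Q$ is smooth, $Q^{(k)}\ge0$ there for all $k\ge1$. \qed

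\subsection{Proof of Theorem \ref{thm:beta}}

If $a=b$, then $1/f(x)$ is proportional to $(1-(2x-1)^2)^{-(a-1)}$. This is absolutely monotone on $(1/2,1)$, and (F3) applies. For the rest of this subsection we fix $1<a<b$. The same analysis will cover both $\mathrm{Beta}(a,b)$ and $\mathrm{Beta}(b,a)$.

Let $\HH$ be the open upper half-plane. We use two standard results on bounded harmonic functions \citep[Chapter I]{garnett2005}. Lindel\"of's maximum principle says that, on a domain that is not dense in the plane, an upper bound on the boundary limits at all but finitely many points is an upper bound inside. Fatou's theorem says that a bounded harmonic function on $\HH$ has non-tangential limits almost everywhere and is their Poisson integral.

Put
\[
A=a-1,\quad B=b-1,\quad N=A+B,\quad \mu=A/N<1/2,\quad\sigma^2=\mu(1-\mu).
\]
Logarithms and arguments take their principal values. On $\mathcal D=\mathbb C\setminus((-\infty,0]\cup[1,\infty))$, the $\mathrm{Beta}(a,b)$ density extends as $f=e^{-L}$, where
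\[
L(z)=C-A\log z-B\log(1-z)
\]
and $C$ is real. The CDF $F$ extends to $\mathcal D$ as a primitive of $f$. From within $\HH$, $F$ extends continuously to the real line, and $L$ to the real line except $0$ and $1$. Direct calculation gives
\begin{equation}\label{eq:Lprime}
L'(z)=\frac{B}{1-z}-\frac Az,\qquad
\frac1{L'(z)}=\frac1N\left(\frac{\sigma^2}{z-\mu}+1-2\mu-(z-\mu)\right).
\end{equation}
In particular, $\Im L'>0$ on $\HH$. Let $\tau_0=L(\mu)$, and define the slit strip
\[
\mathcal S=\{\tau:-A\pi<\Im\tau<B\pi\}\setminus[\tau_0,\infty).
\]
We first prove three auxiliary lemmas.

\begin{lemma}\label{lem:strip}
The function $L$ maps $\HH$ conformally onto $\mathcal S$. Let $Z$ be its inverse, and put $\omega=\arg L'(Z)\in(0,\pi)$ and $\rho=-\Im Z'>0$, so that
\begin{equation}\label{eq:Zprime}
Z'=|Z'|e^{-i\omega}=\rho\,(\cot\omega-i).
\end{equation}
For $0<\theta<A\pi$ and real $r$:
\begin{enumerate}[label=(\roman*)]\setlength\itemsep{0pt}
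\item $\omega(r-i\theta)$ is strictly increasing in $r$;
\item $\omega(r+i\theta)+\omega(r-i\theta)<\pi$;
\item $\rho(r+i\theta)\ge\rho(r-i\theta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
A difference quotient of $L$ on $\HH$ is an average of $L'$ over a segment, so it has positive imaginary part. Thus $L$ is injective. Also $-A\pi<\Im L<B\pi$ on $\HH$.

On the real line, $L$ maps $(-\infty,0)$ bijectively onto the lower edge $\Im\tau=-A\pi$, and $(1,\infty)$ bijectively onto the upper edge $\Im\tau=B\pi$. It maps each of $(0,\mu]$ and $[\mu,1)$ bijectively onto the slit $[\tau_0,\infty)$. Moreover, $\Re L\to+\infty$ at $0$ and $1$, and $\Re L\to-\infty$ at infinity. Since $L$ is a homeomorphism onto the open set $L(\HH)$, the boundary of this set consists exactly of the two edges and the slit. As $\mathcal S$ is connected, $L(\HH)=\mathcal S$.

We have $L'>0$ on $(-\infty,0)\cup(\mu,1)$ and $L'<0$ on $(0,\mu)$. So the upper side of the slit corresponds to $(\mu,1)$, and the lower side to $(0,\mu)$. Away from the tip $\tau_0$, it follows that $\omega\to0$ on the lower edge and on the upper side of the slit, that $\omega\to\pi$ on the lower side of the slit, and that $\rho\to0$ on all three.

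\medskip\noindent\textit{Claim (i):} By \eqref{eq:Lprime}, $\Re(1/L'(\mu+iy))=(1-2\mu)/N>0$ for $y>0$. Hence $\partial_y\Im L(\mu+iy)=\Re L'(\mu+iy)>0$, and $\Im L(\mu+iy)>0$. Since $\Im L$ increases along horizontal lines in $\HH$, it is positive whenever $\Re z\ge\mu$. Therefore $z=Z(r-i\theta)$ satisfies $\Re z<\mu$, so that $\Im (z-\mu)^{-2}>0$. From $Z'=1/L'(Z)$ we get $Z''/Z'=(1/L')'(Z)$. Thus
\[
\partial_r\omega(r-i\theta)=-\Im\frac{Z''}{Z'}(r-i\theta)=\frac{\sigma^2}{N}\Im\frac1{(z-\mu)^2}>0.
\]

\noindent\textit{Claim (ii):} The function $\omega(\tau)+\omega(\bar\tau)$ is bounded and harmonic on $\{|\Im\tau|<A\pi\}\setminus[\tau_0,\infty)$. It tends to $\pi$ on both sides of the slit, except possibly at $\tau_0$. Because $A<B$, the line $\Im\tau=A\pi$ lies inside $\mathcal S$. So at $r\pm iA\pi$ the function tends to $\omega(r+iA\pi)<\pi$. By Lindel\"of's principle, with exceptional points $\tau_0$ and $\infty$, it is at most $\pi$. It is not identically $\pi$, so the inequality is strict.

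\medskip\noindent\textit{Claim (iii):} On the strip $0<\Im\tau<A\pi$, consider the harmonic function
\[
U(\tau)=\rho(\tau)-\rho(\bar\tau)=-\Im W'(\tau),\qquad W(\tau):=Z(\tau)+\overline{Z(\bar\tau)}.
\]
Its limit is $\rho(r+iA\pi)>0$ at $r+iA\pi$, and zero at every real $r\ne\tau_0$.

To treat $\tau_0$, note that $L'(\mu)=0<L''(\mu)$. So there is a function $\eta$, holomorphic near $0$ with real Taylor coefficients, such that $\eta(0)=\mu$, $\eta'(0)>0$, and $L(\eta(\zeta))=\tau_0+\zeta^2$. For small $\zeta\in\HH$ and $\tau=\tau_0+\zeta^2$, we have $Z(\tau)=\eta(\zeta)$ and $Z(\bar\tau)=\eta(-\bar\zeta)$. Hence $W(\tau)=\eta(\zeta)+\eta(-\zeta)$ is a convergent power series in $\tau-\tau_0$ with real coefficients. Thus $U\to0$ at $\tau_0$ as well.

It remains to control the growth of $U$. When $|\Re\tau|$ is large, $Z(\tau)$ stays away from $\mu$, so $|Z'|=O(1+|Z|)$ by \eqref{eq:Lprime}. The identity $|Z|^A|1-Z|^B=e^{C-\Re\tau}$ gives $|Z|=O(e^{|\Re\tau|/N})$. Therefore $U(r+i\theta)=O(e^{|r|/N})$, uniformly in $\theta$. Choose $\kappa\in(1/N,1/A)$. For $\varepsilon>0$, the harmonic function
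\[
U(r+i\theta)+\varepsilon\cosh(\kappa r)\cos\big(\kappa(\theta-A\pi/2)\big)
\]
is non-negative on the boundary of every sufficiently long rectangle $[-R,R]\times[0,A\pi]$, because the cosine is at least $\cos(\kappa A\pi/2)>0$. It is therefore non-negative inside. Letting $R\to\infty$ and then $\varepsilon\to0$ gives $U\ge0$.
\end{proof}

We next express $F$ in the coordinate $\tau$. Fix $\theta\in(-A\pi,B\pi)$ with $\theta\ne0$. As $s\to+\infty$, $Z(s+i\theta)$ can accumulate only at $0$ or $1$. We have $\limsup\Im L\le0$ at $0$ and $\liminf\Im L\ge0$ at $1$. So $Z(s+i\theta)$ tends to $1$ if $\theta>0$, and to $0$ if $\theta<0$. In both cases $Z'(s+i\theta)\to0$. Since $(F\circ Z)'(\tau)=e^{-\tau}Z'(\tau)$, we obtain the absolutely convergent integrals
\begin{align}
1-F(Z(r+i\theta))&=e^{-i\theta}\int_r^\infty e^{-s}Z'(s+i\theta)\,ds,&&\theta>0,\label{eq:upper}\\
F(Z(r+i\theta))&=-e^{-i\theta}\int_r^\infty e^{-s}Z'(s+i\theta)\,ds,&&\theta<0.\label{eq:lower}
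\end{align}

\begin{lemma}\label{lem:continuation}
The quantile function $Q$ extends holomorphically to $\mathcal D$, with $Q(\HH)\subset\HH$ and $F(Q(u))=u$. Let $\ell=L\circ Q$, so that $Q'=e^\ell$, and let $\psi=\Im\ell$. Then
\begin{equation}\label{eq:psibound}
-\arg u<\psi(u)<-\arg(1-u),\qquad u\in\HH.
\end{equation}
\end{lemma}

\begin{proof}
We first show that, if $z\in\HH$, $|\Im L(z)|\le\pi$, and $F(z)\in\HH$, then
\begin{equation}\label{eq:argbound}
-\pi<-\arg F(z)<\Im L(z)<-\arg(1-F(z))<\pi.
\end{equation}
Put $\theta=\Im L(z)$. The case $\theta=0$ is trivial. If $\theta>0$, the integral in \eqref{eq:upper} has negative imaginary part. So $1-F(z)$ is a positive multiple of $e^{-i(\theta+\delta)}$ for some $\delta\in(0,\pi)$. Here $0<\theta+\delta<2\pi$, and $F(z)\in\HH$ forces $\theta+\delta<\pi$. Thus $0<\theta<\theta+\delta=-\arg(1-F(z))$. If $\theta<0$, then \eqref{eq:lower} shows that $F(z)$ is a positive multiple of $e^{i(|\theta|+\delta)}$ with $\delta\in(0,\pi)$. The same reasoning gives $|\theta|<\arg F(z)$.

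Now consider the open set
\[
\Omega=\{z\in\HH:|\Im L(z)|<\pi,\ F(z)\in\HH\}.
\]
We claim that $F:\Omega\to\HH$ is proper. Suppose that $z_n\in\Omega$ and $F(z_n)\to u\in\HH$. As $z\to\infty$ in the closed upper half-plane, $f(z)=c_1z^N(1+O(1/|z|))$ with $c_1\ne0$, so $|F(z)|\to\infty$. Hence a subsequence of $z_n$ converges to a finite $z$ with $F(z)=u$. This point is not in $[0,1]$, where $F$ is real. By continuity, $|\Im L(z)|\le\pi$. If $z$ were real, we would have one of
\begin{align*}
&z>1,\quad B\le1,\quad F(z)=1+e^{-iB\pi}\textstyle\int_1^z|f(x)|\,dx,\\
&z<0,\quad A\le1,\quad F(z)=-e^{iA\pi}\textstyle\int_z^0|f(x)|\,dx.
\end{align*}
Either gives $\Im F(z)\le0$, a contradiction. So $z\in\HH$, and \eqref{eq:argbound} shows that $z\in\Omega$. This proves the claim.

Since $F'=f\ne0$, the map $F:\Omega\to\HH$ is a proper local homeomorphism. Its restriction to each component of $\Omega$ is therefore a covering of $\HH$. As $\HH$ is simply connected, each such restriction is a conformal bijection.

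On $(0,1)$, $Q$ is real analytic with $Q'>0$. Around each point of $(0,1)$, choose a disc in $\mathcal D$ so small that $Q$ extends to it with values in $\mathcal D$, with $\Re Q'>0$, and with $|\Im L(Q)|<\pi$. These extensions agree on overlaps and satisfy $F(Q(u))=u$. The union of the upper half-discs is connected, and $Q$ maps it into $\Omega$, hence into a single component. The inverse of $F$ on that component extends $Q$ to $\HH$, and Schwarz reflection extends it to $\mathcal D$. Finally, \eqref{eq:psibound} is \eqref{eq:argbound} at $z=Q(u)$.
\end{proof}

The next lemma contains the comparison of the two tails.

\begin{lemma}\label{lem:compare}
Let $u\in\HH$.
\begin{enumerate}[label=(\roman*)]\setlength\itemsep{0pt}
\item If $\Re u\ne1/2$, then $D(u):=\psi(u)+\psi(1-\bar u)>0$.
\item The function $\lambda\mapsto\min\{\psi(\lambda u),0\}$ is non-decreasing on $(0,\infty)$.
\end{enumerate}
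\end{lemma}

\begin{proof}
Note that $\ell(u)\in\mathcal S$ and $F(Z(\ell(u)))=u$ for all $u\in\HH$.

\medskip\noindent\textit{Claim (i):} We first show that $D(u)\ne0$. Suppose otherwise. Exchanging $u$ and $1-\bar u$ if necessary, we may write
\[
\ell(u)=r_++i\theta,\qquad\ell(1-\bar u)=r_--i\theta,\qquad0\le\theta<A\pi.
\]
Suppose that $\theta=0$. Then $r_\pm<\tau_0$. On $(-\infty,\tau_0)$, the function $\Im F(Z(r))$ has derivative $-e^{-r}\rho(r)<0$. Since $u$ and $1-\bar u$ have the same imaginary part, $r_+=r_-$. This gives $u=1-\bar u$, contrary to $\Re u\ne1/2$.

Suppose that $\theta>0$. Equation \eqref{eq:upper} at $\ell(u)$ and the complex conjugate of \eqref{eq:lower} at $\ell(1-\bar u)$ are two expressions for $1-u$. Equating them gives
\begin{equation}\label{eq:meet}
\int_{r_+}^\infty e^{-s}Z'(s+i\theta)\,ds+\int_{r_-}^\infty e^{-s}\,\overline{Z'(s-i\theta)}\,ds=0.
\end{equation}
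Define $Y_\pm(r)=\int_r^\infty e^{-s}\rho(s\pm i\theta)\,ds$. Both functions decrease strictly to zero. By \eqref{eq:Zprime}, the imaginary part of \eqref{eq:meet} says that $Y_+(r_+)=Y_-(r_-)=:y_0$. For $y\in(0,y_0]$, let $s_\pm(y)$ solve $Y_\pm(s)=y$. Lemma \ref{lem:strip}(iii) gives $Y_+\ge Y_-$, so $s_+(y)\ge s_-(y)$. After the substitutions $y=Y_\pm(s)$, the real part of \eqref{eq:meet} becomes
\begin{equation}\label{eq:cot}
\int_0^{y_0}\big[\cot\omega(s_+(y)+i\theta)+\cot\omega(s_-(y)-i\theta)\big]\,dy=0.
\end{equation}
However, parts (i) and (ii) of Lemma \ref{lem:strip} give
\[
\omega(s_++i\theta)+\omega(s_--i\theta)\le\omega(s_++i\theta)+\omega(s_+-i\theta)<\pi.
\]
If two positive angles have a sum below $\pi$, their cotangents have a positive sum. This contradicts \eqref{eq:cot}.

So $D$ has constant sign on the connected set $\{u\in\HH:\Re u>1/2\}$. Since $D(u)=D(1-\bar u)$, it has the same sign when $\Re u<1/2$. To find this sign, note that for fixed $t\in(0,1)$,
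\[
D(t+iy)=y\,[\ell'(t)+\ell'(1-t)]+o(y)\qquad\text{as }y\downarrow0,
\]
where $\ell'=L'(Q)/f(Q)$. We have $(1-F(x))/f(x)\sim(1-x)/b$ as $x\uparrow1$, and $F(x)/f(x)\sim x/a$ as $x\downarrow0$. By \eqref{eq:Lprime},
\[
\lim_{t\uparrow1}\,(1-t)[\ell'(t)+\ell'(1-t)]=\frac Bb-\frac Aa=\frac1a-\frac1b>0.
\]
Thus the sign is positive.

\medskip\noindent\textit{Claim (ii):} Let $v\in\HH$ satisfy $\psi(v)<0$, and put $\tau=\ell(v)$. Differentiating $F(Z(\ell(v)))=v$ gives $\ell'(v)=e^\tau/Z'(\tau)$. By \eqref{eq:lower},
\[
v\ell'(v)=-\int_0^\infty e^{-s}\,\frac{Z'(\tau+s)}{Z'(\tau)}\,ds.
\]
For $s>0$, the ratio has argument $\omega(\tau)-\omega(\tau+s)$, which lies in $(-\pi,0)$ by Lemma \ref{lem:strip}(i). Hence $\Im(v\ell'(v))>0$. Taking $v=\lambda u$, we see that $\lambda\mapsto\psi(\lambda u)$ has a positive derivative wherever it is negative. This proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:beta} for unequal parameters]
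By \eqref{eq:psibound}, $\psi$ is bounded and harmonic on $\HH$. Write $\psi(t)$ for its non-tangential limit at $t\in\mathbb R$, which exists almost everywhere. Wherever the limits exist,
\begin{align}
&\psi\le0\text{ on }(-\infty,0),\quad\psi=0\text{ on }(0,1),\quad\psi\ge0\text{ on }(1,\infty),\label{eq:b1}\\
&\psi(t)+\psi(1-t)\ge0,\label{eq:b2}\\
&\psi(t')\ge\psi(t)\quad\text{for }t'<t<0.\label{eq:b3}
\end{align}
Here \eqref{eq:b1} follows from \eqref{eq:psibound}, and \eqref{eq:b2} from Lemma \ref{lem:compare}(i). For \eqref{eq:b3}, apply Lemma \ref{lem:compare}(ii) to $u=t+iy$ with $\lambda=1$ and $\lambda=t'/t>1$, let $y\downarrow0$, and use \eqref{eq:b1}.

The function $\pi^{-1}\int\psi(t)\,[(t-u)^{-1}-t/(1+t^2)]\,dt$ is holomorphic on $\mathcal D$. By Fatou's theorem, its imaginary part on $\HH$ is $\psi(u)$. It therefore differs from $\ell$ by a constant. Differentiating gives, for $u\in(0,1)$ and $k\ge1$,
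\begin{equation}\label{eq:deriv}
\ell^{(k)}(u)=\frac{k!}{\pi}\int_0^\infty\frac{\psi(u+r)+(-1)^{k+1}\psi(u-r)}{r^{k+1}}\,dr.
\end{equation}
The integrand vanishes for small $r$. By \eqref{eq:b1}, $\ell^{(k)}(u)\ge0$ for every even $k\ge2$.

\medskip\noindent\textit{The distribution $\mathrm{Beta}(a,b)$:} At $u=1/2$, \eqref{eq:b2} shows that the odd derivatives are non-negative too. The Taylor series of $\ell$ at $1/2$ converges on $|u-1/2|<1/2$. So $\ell^{(k)}\ge0$ on $[1/2,1)$ for all $k\ge1$. It follows that $Q'=e^\ell$, and hence $Q$, is absolutely monotone on $[1/2,1)$.

\medskip\noindent\textit{The distribution $\mathrm{Beta}(b,a)$:} The function $D$ is the Poisson integral of $\psi(t)+\psi(1-t)$ and is not identically zero. So \eqref{eq:b2} is strict on a set of positive measure, and \eqref{eq:deriv} gives $\ell'(1/2)>0$. This means that $Q(1/2)>\mu$, that is, $u_0:=F(\mu)<1/2$.

Let $M(r)=\psi(u_0+r)+\psi(u_0-r)$. For $0<r<1-u_0$, we have $M(r)\le0$ almost everywhere by \eqref{eq:b1}. For $r>1-u_0$, put $t=u_0+r>1$. Then $u_0-r=2u_0-t<1-t<0$. So \eqref{eq:b3} and \eqref{eq:b2} give $M(r)\ge\psi(t)+\psi(1-t)\ge0$ for almost every such $r$. Since $L'(\mu)=0$, we also have $\int_0^\infty M(r)r^{-2}\,dr=\pi\ell'(u_0)=0$. Hence, for odd $k$,
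\[
\ell^{(k)}(u_0)=\frac{k!}{\pi}\int_0^\infty\frac{M(r)}{r^2}\left[r^{1-k}-(1-u_0)^{1-k}\right]dr\le0.
\]
Thus $(-1)^k\ell^{(k)}(u_0)\ge0$ for all $k\ge1$. The Taylor series at $u_0$ converges on $|u-u_0|<u_0$, so the same inequalities hold on $(0,u_0]$.

The quantile function of $\mathrm{Beta}(b,a)$ is $1-Q(1-u)$, with derivative $e^{\ell(1-u)}$. It is therefore absolutely monotone on $[1-u_0,1)$. Finally, $1-u_0>1/2$ is the value of the $\mathrm{Beta}(b,a)$ CDF at its mode $1-\mu$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

For finite $\nu$, the null distribution of $X$ is $\mathrm{Beta}(a,b)$ with $b=\nu/2$. Here $a=d/2$ for F-tests and $a=\nu/2$ for one-sided tests.

\medskip\noindent\textit{Sufficiency in (i):} By Theorem \ref{thm:general}, it is enough to show that $Q'$ is absolutely monotone on $(1-p^*,1)$ when $p^*>0$.

Suppose that $a\in\{1/2,1\}$ and $b\ge1$. The variable $X^a$ has density proportional to $(1-y^{1/a})^{b-1}$. Since $1/a\in\{1,2\}$, the reciprocal of this density is absolutely monotone on $(0,1)$. By (F3), so is the quantile function $Q^a$ of $X^a$, and hence so is its integer power $Q$. This covers $p^*=1$.

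If $a,b>1$, apply Theorem \ref{thm:beta}. When $a>b$, the event $X>\mu$ is the event $T>\nu(d-2)/(d(\nu-2))$, so that $1-F(\mu)=p^*$.

For Wald tests, let $b\to\infty$ with $a$ fixed. Then $b$ times a $\mathrm{Beta}(a,b)$ variable converges in distribution to $\mathrm{Gamma}(a)$. The quantile functions converge pointwise, and (F1) applies. For the one-sided normal test, $1/f$ is absolutely monotone on $(0,\infty)$, and (F3) applies on $(1/2,1)$.

\medskip\noindent\textit{Claim (ii):} Let $x$ decrease to the lower endpoint of $\mathcal X$. Then $\Lambda_h'(x)/f(x)\to\infty$ for every $h>0$. In the beta and gamma cases this holds because $f(x)\to0$ and $\Lambda_h'(0+)>0$. In the normal case the ratio is a positive multiple of $e^{hx+x^2/2}$. Since the $\Lambda_h$ are convex, $\Lambda'(x)\ge\int\Lambda_h'(x)\,d\Pi(h)$. If $\Pi((0,\infty))>0$, Fatou's lemma therefore gives
\[
-g'(p)=\frac{\Lambda'(cv(p))}{f(cv(p))}\to\infty\qquad\text{as }p\uparrow1.
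\]
Suppose that $g$ is completely monotone on $(0,c)$ with $c>1/2$, and pick $p_0\in(1/2,c)$. By (F2), the Taylor series of $g$ at $p_0$ converges on $|p-p_0|<p_0$. This disc contains $(0,1]$. The function $g=\Lambda\circ cv$ is real analytic on $(0,1)$, so it equals the sum of the series there. Hence $g'$ is bounded near $1$, a contradiction.

\medskip\noindent\textit{Necessity in (i):} There is nothing to prove if $p^*=1$. Claim (ii) settles the case $2<d\le\nu$ and the one-sided tests with $\nu>2$. In the other cases we use Theorem \ref{thm:general} together with
\[
cv''(p)=-f'(cv(p))/f(cv(p))^3.
\]
If $2<\nu<d$, then $f'>0$ on $(0,\mu)$, so $cv''(p)<0$ for every $p>p^*$. If $\nu<2$ or $\nu=2<d$, then $f'>0$ near $1$, so $cv''(p)<0$ for all small $p$. \qed

\subsection{Proof of Theorem \ref{thm:pooled}}

Each curve \eqref{eq:g} is a non-increasing density, so it is at most $1/p$. The pooled $p$-curve is therefore finite. By (F1) and Theorem \ref{thm:main}, it is completely monotone on $(0,c)$ if $p^*\ge c$ in every study. The inequalities extend to $c$, with derivatives taken from the left, because the pooled curve is continuous and each derivative is monotone and bounded as $p\uparrow c$.

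\medskip\noindent\textit{Claim (i):} Here $p^*\ge1/2$ in every study. Wald tests with $d=3$ show that the endpoint cannot be increased.

\medskip\noindent\textit{Claim (ii):} Since $\bar p<1/2$, it suffices to show that $p^*\ge\bar p$ for F-tests with $3\le\nu<d$. Under the null, $Y=1-X$ has the $\mathrm{Beta}(\nu/2,d/2)$ distribution. Put $A=\nu/2-1\ge1/2$, $N=(d+\nu)/2-2$, $\mu=A/N$, and $\sigma^2=\mu(1-\mu)$. Define
\[
V_1=\sqrt N\,(Y-\mu)/\sigma,\qquad V_2=(\chi^2_3-1)/\sqrt2,
\]
so that $p^*=\Pr(V_1<0)$ and $\bar p=\Pr(V_2<0)$. On its support, $V_j$ has density proportional to $w_j(v)=\exp\left(-\int_0^vs/q_j(s)\,ds\right)$, where
\[
q_1(v)=\frac{(\mu+\sigma v/\sqrt N)(1-\mu-\sigma v/\sqrt N)}{\sigma^2},\qquad q_2(v)=1+\sqrt2\,v.
\]
Set $w_j=0$ outside the support. The quadratic $q_1$ is concave with $q_1(0)=1$, and its negative root is $-\sqrt{A/(1-\mu)}<-1/\sqrt2$. So the concave function $q_1-q_2$ is positive at $-1/\sqrt2$ and zero at $0$. It is therefore non-negative on $[-1/\sqrt2,0]$ and non-positive on $[0,\infty)$. Consequently $w_1\ge w_2$ on $(-\infty,0)$ and $w_1\le w_2$ on $(0,\infty)$. This gives
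\[
\frac{p^*}{1-p^*}=\frac{\int_{-\infty}^0w_1}{\int_0^\infty w_1}\ge\frac{\int_{-\infty}^0w_2}{\int_0^\infty w_2}=\frac{\bar p}{1-\bar p}.
\]

For sharpness, take $\nu=3$ and let $d\to\infty$. Then $d\cdot Y$ converges in distribution to $\chi^2_3$, and $d\cdot\mu=d/(d-1)\to1$. So $p^*\to\bar p$. By Theorem \ref{thm:main}(i), for any $c>\bar p$ there are $d$ and $\Pi$ whose $p$-curve is not completely monotone on $(0,c)$. \qed

\end{document}
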